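# The thermodynamic limits of a generic entropy functional

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S(p)=\sum_i g(p_i)$, with $g$ continuous, concave and zero at 0 and 1. We evaluate $S$ on the Gibbs states of a large system whose pressure is strictly convex, and differentiable at infinite temperature. Suppose that $S$, divided by some normalizing sequence, has a finite positive limit on an interval of temperatures. We prove that, away from first-order transitions, this limit is proportional either to a power of the Shannon entropy density or to a power of the inverse pressure, and we find exactly which $g$ give each law. The first family is Lesche stable. The second family, which contains the counterexample of El Kaabouchi et al., is Lesche unstable, but it is stable against perturbations of the energy levels. No Lesche stable entropy has this last property.

A state function of a macroscopic body should have a thermodynamic limit, and this limit should respond moderately to a change of temperature or of energy levels. The usual robustness test for generalized entropies is a different one. It asks for continuity in the $\ell^1$ distance between distributions, uniformly in the number $N$ of microstates [1][2]. El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [3] showed that the concave function

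$$h(x)=\sin\frac{\pi}{1-\ln x}$$

generates an entropy which fails this test. We ask here what their entropy measures in a macroscopic system, and which other entropies $S(p)=\sum_i g(p_i)$ measure anything at all. It turns out that their entropy measures the free energy. On Gibbs states it satisfies $S\sim\pi N/\ln Z$, where $Z$ is the partition function and energies are counted from their arithmetic mean. Moreover, for concave $g$ and for the systems of definition 5, this behaviour is, up to a power, the *only* alternative to that of the Shannon entropy (proposition 7). If nonlinear rescalings of $S$ are allowed, the Rényi entropies enter as well (proposition 11).

The closest earlier classification is that of Hanel and Thurner [4]. They evaluate $S$ on uniform distributions, assume that two scaling limits exist, and obtain classes $(c,d)$ with $0<c\le1$. Functions such as $h$ are set aside there as unstable. We assume no scaling law for $g$. We derive it, and the classes which survive are $(1,\gamma)$ and the excluded $(0,-\gamma)$, with $\gamma\ge0$. Generalized entropy rates have been computed for generating functions of prescribed asymptotic form [5][6], and compared with the Shannon rate for general concave $g$ under the extensive normalization [7]. Here both $g$ and the normalization are unknown. Power sums, and the Shannon and Burg entropies, also appear in characterizations based on exact additivity or composability [8][9][10], which we do not assume. Our tools are the Gärtner–Ellis tilting argument [11] and a group argument from the theory of regular variation [12]. Large deviations have been used in a related way to compare expected utilities of many independent gambles [13].

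Throughout, $g$ is continuous and concave on $[0,1]$, $g(0)=g(1)=0$ and $M=\max g>0$. For $t\ge0$ we put

$$k(t)=g(e^{-t}),\qquad \ell(t)=e^t g(e^{-t}).$$

By concavity, both functions are positive on $]0,\infty[$, $\ell$ is nondecreasing, and $k$ is nonincreasing for large $t$, with limit 0. Writing $L=\ln N$, the maximum of $S$ on $N$ points is $S_{N,\max}=Nk(L)=\ell(L)$.

Let $f=\ell$ if $\ell$ is unbounded, and $f=\ell(\infty)-\ell$ otherwise. The *index* of $g$ is

$$q=1-\limsup_{t\to\infty}\frac{\ln f(t)}{t}\in[0,\infty],$$

with $\ln0=-\infty$. For the Tsallis entropy this is the usual parameter. We have $q\le1$ if $\ell$ is unbounded and $q\ge1$ if it is bounded. Hence

$$q\ge1\iff\ln\ell(t)=o(t),\qquad q>0\iff k(t)=O(e^{-\eta t})\text{ for some }\eta>0.\tag{1}$$

Thermodynamic limits are taken along a fixed sequence of *admissible* sizes $N_1<N_2<\cdots$ such that $\ln N_{j+1}/\ln N_j\to1$. Every large real number is then asymptotic to the admissible values of $L$ just below and just above it. In particular, if $0<a<a'$ and $1<\rho<a'/a$, then

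$$\text{for every large } t \text{ there is an admissible } L\sim t/a \text{ with } [t,\rho t]\subset[aL,a'L].\tag{2}$$

The letters $C$ and $\eta$ denote positive constants which may change from line to line.

**Definition 1.** A *state* is a sequence of strictly positive distributions $p=(p_1,\dots,p_N)$, one for each admissible $N$, such that

$$\psi(\alpha)=\lim_N\frac1L\ln\sum_i p_i^\alpha$$

exists and is finite for all real $\alpha$, is strictly decreasing, and is differentiable at 0. The state is *regular* if $\psi$ is also differentiable at 1. We put $\varphi=-\psi'(0)$ and, for a regular state, $s=-\psi'(1)$.

The function $\psi$ is convex, so its derivative is negative wherever it exists. Let $T$ be the random variable $i\mapsto-\ln p_i$. Let $\mathbb P_\alpha$ and $\mathbb E_\alpha$ refer to the weights $p_i^\alpha/\sum_jp_j^\alpha$. Then

$$S(p)=\mathbb E_1\,\ell(T)=N\,\mathbb E_0\,k(T).$$

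These two expressions will produce the two limit laws.

**Lemma 2.** Consider a state. In each case below there is $\eta>0$ such that the inequalities hold for large $N$.

i) If $x=-\psi'(\alpha)$ exists and $\varepsilon>0$, then $\mathbb E_\alpha\big[e^{\eta T}\mathbf 1_{|T/L-x|\ge\varepsilon}\big]\le N^{-\eta}$.

ii) If $0<a<\varphi<a'$, then $k(a'L)-N^{-\eta}\le S(p)/N\le k(aL)+N^{-\eta}$.

iii) If $q\ge1$, the state is regular and $0<a<s<a'$, then $\ell(aL)-N^{-\eta}\le S(p)\le\ell(a'L)+N^{-\eta}$.

*Proof*

i) Choose $u>0$ so small that $\psi(\alpha\mp u)-\psi(\alpha)\le\pm ux+u\varepsilon/2$. Markov's inequality applied to $e^{\pm uT}$ gives

$$\mathbb P_\alpha(|T/L-x|\ge\varepsilon)\le N^{-u\varepsilon/2+o(1)}.$$

Also $\mathbb E_\alpha e^{2\eta T}=N^{\psi(\alpha-2\eta)-\psi(\alpha)+o(1)}$. Since $\psi$ is continuous, the Cauchy–Schwarz inequality gives the claim for small $\eta$.

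ii) By i) with $\alpha=0$, the event $aL\le T\le a'L$ has $\mathbb P_0$-probability at least $1-N^{-\eta}$. On this event $k(a'L)\le k(T)\le k(aL)$, and elsewhere $0\le k(T)\le M$. The constant $M$ is absorbed by decreasing $\eta$.

iii) Apply i) with $\alpha=1$. By (1), $\ell(t)\le Ce^{\eta t}$ for all $t\ge0$. Therefore

$$(1-N^{-\eta})\,\ell(aL)\le\mathbb E_1\ell(T)\le\ell(a'L)+CN^{-\eta}.$$

As $\ell(aL)=N^{o(1)}$, it suffices to decrease $\eta$. ∎

**Lemma 3.** If $0<q<\infty$ and $q\ne1$, then every state satisfies

$$\limsup_N\frac1L\ln\mathbb E_1f(T)=\psi(q).$$

*Proof*

a) For $\varepsilon>0$ we have $f(t)\le C_\varepsilon e^{(1-q+\varepsilon)t}$, so the upper limit is at most $\psi(q-\varepsilon)$. Let $\varepsilon\to0$.

b) Let $\psi$ be differentiable at $\alpha$, put $x=-\psi'(\alpha)$ and take $0<\varepsilon<x$. Choose $t_j\to\infty$ with $\ln f(t_j)/t_j\to1-q$.

If $f$ is nondecreasing, take the smallest admissible $L$ with $(x-\varepsilon)L\ge t_j$. If $f$ is nonincreasing, take the largest with $(x+\varepsilon)L\le t_j$. Along these sizes, on the event $|T/L-x|<\varepsilon$,

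$$f(T)\ge f(t_j)=N^{(1-q)x-|1-q|\varepsilon+o(1)}.$$

By lemma 2, the $\mathbb P_\alpha$-probability of this event tends to 1. Hence

$$\mathbb E_1f(T)=\Big(\sum_ip_i^\alpha\Big)\,\mathbb E_\alpha\big[e^{(\alpha-1)T}f(T)\big]\ge N^{\psi(\alpha)+(\alpha-q)x-(|\alpha-1|+|1-q|)\varepsilon+o(1)}.$$

The upper limit is thus at least $\psi(\alpha)+(\alpha-q)x$. Let $\alpha\to q$ through points of differentiability. Since $x$ stays bounded, we obtain $\psi(q)$. ∎

Recall that $S$ is *Lesche stable* if for every $\varepsilon>0$ there is $\delta>0$ such that $\|p-p'\|_1<\delta$ implies $|S(p)-S(p')|<\varepsilon S_{N,\max}$, for all $N\ge2$. We shall need two conditions:

$$\text{(I)}\quad\limsup_{x\to0}\frac{g(x^2)}{x\,g(x)}<\infty,\qquad\qquad\text{(II)}\quad\liminf_{x\to0}\frac{g(x^2)}{g(x)}>0.$$

They say, respectively, that $\ell(2t)\le C\ell(t)$ and that $k(t)\le Ck(2t)$ for large $t$. Condition (II) is the property of $h$ on which the proof in [3] rests. The next lemma is a variant of the arguments of [3] and [4].

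**Lemma 4.**

i) Under (I), $q\ge1$ and $S$ is Lesche stable.

ii) Under (II), $k(t)\ge t^{-C}$ for large $t$, and $q=0$.

iii) If $q=0$, then $S$ is not Lesche stable.

*Proof*

i) Iterating (I) gives $\ell(\lambda t)\le C\lambda^C\ell(t)$ for $\lambda\ge1$ and $t\ge\ln2$. So $q\ge1$.

Let $d=\frac12\|p-p'\|_1>0$ and $r_i=\min(p_i,p_i')$. By subadditivity of $g$ and Jensen's inequality,

$$\sum_i\big(g(p_i)-g(r_i)\big)\le\sum_ig(p_i-r_i)\le Ng(d/N)=d\,\ell\big(L+\ln(1/d)\big).$$

If $p_i'\le1/2$, concavity gives $g(r_i)-g(p_i')\le2M(p_i'-r_i)$. At most one index has $p_i'>1/2$. For it, $g(r_i)-g(p_i')\le\omega(d)$, where $\omega$ is the modulus of continuity of $g$. The roles of $p$ and $p'$ are symmetric, so

$$\frac{|S(p)-S(p')|}{S_{N,\max}}\le Cd\,\big(1+\log_2(1/d)\big)^C+\frac{2Md+\omega(d)}{\ell(\ln2)}.$$

The right side does not depend on $N$ and tends to 0 with $d$.

ii) Iterate (II) and use (1).

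iii) Suppose that $S$ is stable. Compare $p=(1,0,\dots,0)$ with its mixture with the uniform distribution, the latter having weight $1/m$. For a large fixed integer $m$ and all $N\ge2$,

$$(N-1)\,g\Big(\frac1{mN}\Big)\le\frac N4\,g\Big(\frac1N\Big).$$

Hence $g(m^{-j-1})\le g(m^{-j})/2$ for $j\ge1$. So $k$ decays exponentially and $q>0$. ∎

**Definition 5.** A *system* is a family of energy levels $E_1,\dots,E_N$, one for each admissible $N$, with the origin of energy chosen so that $\sum_iE_i=0$. We require that the *pressure*

$$\varphi(\beta)=\lim_N\frac{\ln Z_N(\beta)}{\ln N},\qquad Z_N(\beta)=\sum_ie^{-\beta E_i},$$

exists and is finite for all real $\beta$, is strictly convex, and is differentiable at 0. An inverse temperature $\beta\ge0$ is *regular* if $\varphi'(\beta)$ exists. Otherwise it is a *first-order transition*. We write $S_N(\beta)$ for the value of $S$ on the Gibbs distribution $p_i=e^{-\beta E_i}/Z_N(\beta)$.

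The pressure is $-\beta$ times the free energy per unit of $\ln N$. Independent copies of a particle with finitely many levels, not all equal, form a system. So do the Ising and Potts models on cubes, strict convexity being proved in [14]. In dimension at least two, the Potts model with many colours has a first-order transition [15].

By Jensen's inequality, $\varphi(\beta)\ge\varphi(0)=1$. Thus $\varphi'(0)=0$ and $\varphi$ is strictly increasing on $[0,\infty[$. For the Gibbs distributions,

$$\psi_\beta(\alpha)=\varphi(\alpha\beta)-\alpha\varphi(\beta).$$

For $\beta>0$ this function is nonincreasing and strictly convex, hence strictly decreasing, and $\psi_0(\alpha)=1-\alpha$. The Gibbs distributions therefore form a state, whose parameter $\varphi$ is $\varphi(\beta)$. For regular $\beta$ this state is regular, and its parameter $s$ is the usual entropy density

$$s(\beta)=\varphi(\beta)-\beta\varphi'(\beta).$$

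By strict convexity, $s$ is strictly decreasing. At a first-order transition it jumps.

**Proposition 6.** Let $0\le\beta_1<\beta_2$ be regular inverse temperatures of a system. Then

$$\liminf_N\frac{S_N(\beta_2)}{S_N(\beta_1)}>0$$

if and only if $g$ satisfies (I) or (II). These two conditions exclude each other.

*Proof*

They exclude each other by lemma 4. Consider a regular state. Under (I), lemmas 2 and 4 give $S(p)\ge\ell(sL/2)-N^{-\eta}\ge\ell(L)/C$. Under (II), they give $S(p)/N\ge k(2\varphi L)-N^{-\eta}\ge k(L)/C$. In both cases $S(p)$ is of the order of $S_{N,\max}$, which proves sufficiency.

Conversely, suppose that $S_N(\beta_1)\le CS_N(\beta_2)$ for large $N$. We distinguish three cases.

a) Let $0<q<1$. Then $S=\mathbb E_1f(T)$, and lemma 3 gives $\psi_{\beta_1}(q)\le\psi_{\beta_2}(q)$, that is,

$$\frac{\varphi(\beta_2)-\varphi(\beta_1)}{\beta_2-\beta_1}\le\frac{\varphi(q\beta_2)-\varphi(q\beta_1)}{q\beta_2-q\beta_1}.$$

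This contradicts strict convexity, so this case does not occur.

b) Let $q\ge1$. Choose $s(\beta_2)<a<a'<s(\beta_1)$. Since $\ell$ is bounded away from 0 at infinity, lemma 2 gives $\ell(a'L)\le C\ell(aL)$. By (2), $\ell(\rho t)\le C\ell(t)$ for some $\rho>1$ and all large $t$. Finitely many iterations give (I).

c) Let $q=0$. Choose $\varphi(\beta_1)<a<a'<\varphi(\beta_2)$. Lemma 2 gives $k(aL)\le Ck(a'L)+N^{-\eta}$. By (2), there are $\rho>1$, $C$ and $\eta$, now fixed, such that

$$k(t)\le Ck(\rho t)+e^{-\eta t}\quad\text{for large }t.$$

Call $t$ good if $k(t)\ge2e^{-\eta t}$. By (1), there are arbitrarily large good points. If $t$ is good and large enough, then

$$k(\rho t)\ge\frac{k(t)}{2C}\ge\frac{e^{-\eta t}}{C}\ge2e^{-\eta\rho t},$$

so $\rho t$ is good too. Starting from one large good point $t_1$, we obtain $k(\rho^{j+1}t_1)\ge k(\rho^jt_1)/(2C)$ for all $j\ge0$. Since $k$ is eventually monotone, (II) follows. ∎

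**Proposition 7.** Let $J$ be a set of regular inverse temperatures of one system. Suppose that the ratios $s(\beta_1)/s(\beta_2)$, with $\beta_1,\beta_2\in J$, generate a dense multiplicative subgroup of $]0,\infty[$, and that the ratios $\varphi(\beta_1)/\varphi(\beta_2)$ do so as well. The following are equivalent.

i) There are $c_N>0$ such that $S_N(\beta)/c_N$ has a finite positive limit for every $\beta\in J$.

ii) For some $\gamma\ge0$, one of the following holds:

$$(\mathrm I_\gamma)\quad\lim_{x\to0}\frac{g(x^\rho)}{x^{\rho-1}g(x)}=\rho^{\gamma}\quad\text{for all }\rho>0,$$

$$(\mathrm{II}_\gamma)\quad\lim_{x\to0}\frac{g(x^\rho)}{g(x)}=\rho^{-\gamma}\quad\text{for all }\rho>0.$$

Moreover,

$$\lim_N\frac{S(p)}{S_{N,\max}}=\begin{cases}s^{\gamma}&\text{under }(\mathrm I_\gamma),\text{ for every regular state,}\\ \varphi^{-\gamma}&\text{under }(\mathrm{II}_\gamma),\text{ for every state.}\end{cases}\tag{3}$$

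The entropy is Lesche stable under $(\mathrm I_\gamma)$ and Lesche unstable under $(\mathrm{II}_\gamma)$.

The hypothesis on $J$ is mild, because $s$ and $\varphi$ are injective and a subgroup which is not dense is cyclic. It holds for the regular points of any open interval. It even holds for three regular temperatures, two of them distinct and the third outside a countable set. Convergence at three such temperatures of one system thus forces convergence at all regular temperatures of all systems.

*Proof*

a) Each of i) and ii) implies (I) or (II): the first by proposition 6, the second by taking $\rho=2$. The statement on stability then follows from lemma 4. To treat both cases together, we attach to a state the quantities

$$(w,\xi,Y_N)=\big(\ell,\ s,\ S(p)\big)\ \text{ under (I)},\qquad(w,\xi,Y_N)=\big(1/k,\ \varphi,\ N/S(p)\big)\ \text{ under (II)},$$

the state being regular in the first case. The function $w$ is eventually nondecreasing. The errors $N^{-\eta}$ in lemma 2 are negligible, since $\ell$ is bounded below at infinity and, under (II), $k(t)\ge t^{-C}$. Hence, for $0<a<\xi<a'$,

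$$(1-o(1))\,w(aL)\le Y_N\le(1+o(1))\,w(a'L).\tag{4}$$

In both cases, ii) says that $w(\rho t)/w(t)\to\rho^\gamma$ for all $\rho>0$. If this holds, (4) gives $Y_N/w(L)\to\xi^\gamma$. This is (3), and i) follows with $c_N=S_{N,\max}$.

b) Assume i), and put $F(y)=\ln w(e^y)$. Let $G$ be the set of $(u,v)\in\mathbf R^2$ such that, for every $\varepsilon>0$,

$$\limsup_{y\to\infty}\big[F(y+u-\varepsilon)-F(y)\big]\le v\le\liminf_{y\to\infty}\big[F(y+u+\varepsilon)-F(y)\big].\tag{5}$$

By monotonicity, $(0,0)\in G$. Adding two increments shows that $G$ is closed under addition. Reading an increment backwards shows that $G=-G$. So $G$ is a group. If $(u,v)\in G$ and $u>0$, the choice $\varepsilon=u$ shows that $v\ge0$.

c) For $\beta_1,\beta_2\in J$, put

$$u=\ln\frac{\xi(\beta_2)}{\xi(\beta_1)},\qquad v=\lim_N\ln\frac{Y_N(\beta_2)}{Y_N(\beta_1)}.$$

The limit exists and is finite by i). We claim that $(u,v)\in G$. For large $y$, choose an admissible $L$ with $\ln(\xi(\beta_1)L)=y+\varepsilon/2+o(1)$. Then

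$$e^y/L\to\xi(\beta_1)e^{-\varepsilon/2},\qquad e^{y+u+\varepsilon}/L\to\xi(\beta_2)e^{\varepsilon/2}.$$

By (4), $F(y)\le\ln Y_N(\beta_1)+o(1)$ and $F(y+u+\varepsilon)\ge\ln Y_N(\beta_2)-o(1)$. This gives the right inequality in (5). Replacing $\varepsilon$ by $-\varepsilon$ reverses both estimates and gives the left one.

By the hypothesis on $J$, the first coordinates of the elements of $G$ are therefore dense in $\mathbf R$.

d) Take $(u_0,v_0)\in G$ with $u_0>0$, and put $\gamma=v_0/u_0\ge0$. Let $(u,v)\in G$. If $i$ and $j>0$ are integers with $i/j<u/u_0$, then $ju-iu_0>0$, so $jv-iv_0\ge0$ by b). Letting $i/j$ increase to $u/u_0$ gives $v\ge\gamma u$. The same argument applies to $(-u,-v)$, so $v=\gamma u$.

Any real $z$ is approached from both sides by first coordinates of elements of $G$. Hence (5) gives $F(y+z)-F(y)\to\gamma z$, which is ii). ∎

Every law in (3) occurs. It suffices to give $g$ near 0, as a concave increasing function, and then to join its graph to $(1,0)$ by a segment. Concavity amounts to $k'+k''\le0$, or equivalently to $\ell''\le\ell'$. For $\gamma>0$ one may take $\ell(t)=t^\gamma$ or $k(t)=t^{-\gamma}$. For $\gamma=0$ one may take $\ell(t)=\ln t$ or $k(t)=1/\ln t$.

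The Shannon entropy satisfies $(\mathrm I_1)$. The function $h$ has $k(t)\sim\pi/t$ and satisfies $(\mathrm{II}_1)$. For every system and every $\beta\ge0$, its entropy therefore obeys

$$S_N(\beta)\sim\frac{\pi N}{\ln Z_N(\beta)}.$$

The hypothesis on $J$ cannot be weakened. Suppose that the ratios of pressures are all integer powers of some $\rho>1$, as always happens with two temperatures. For small $\epsilon>0$ and large $t$, take

$$k(t)=\frac1t\Big(1+\epsilon\sin\frac{2\pi\ln t}{\ln\rho}\Big).$$

Then $-k'$ is of order $t^{-2}$ and $k''=O(t^{-3})$, so $g$ is concave and increasing near 0. By (4), $S_N(\beta)\sim Nk(\varphi(\beta)L)$. Thus i) holds, while ii) fails. If the ratios of entropy densities are integer powers of $\rho$, the choice $\ell(t)=t\,(1+\epsilon\sin(2\pi\ln t/\ln\rho))$ works in the same way.

We now show that the unstable family has a robustness of its own.

**Definition 8.** The entropy $S$ is *energy stable* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $N\ge2$ and all $E,E'\in\mathbf R^N$,

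$$\max_i|E_i-E_i'|\le\delta\ln N\ \Rightarrow\ |S(p)-S(p')|\le\varepsilon S_{N,\max},$$

where $p_i\propto e^{-E_i}$ and $p_i'\propto e^{-E_i'}$.

For a lattice model, $\ln N$ is proportional to the volume. The perturbations allowed here are those with a small energy per site.

**Proposition 9.** The entropy $S$ is energy stable if and only if

$$\lim_{\rho\downarrow1}\ \liminf_{x\to0}\frac{g(x^\rho)}{g(x)}=1.\tag{6}$$

In particular, every entropy satisfying $(\mathrm{II}_\gamma)$ is energy stable, and no Lesche stable entropy is.

*Proof*

a) Assume (6). It implies (II) by iteration. Under the perturbation of definition 8, the numbers $T_i=-\ln p_i$ and $T_i'=-\ln p_i'$ differ by at most $2\delta L$.

At most $2\sqrt N$ indices have $\min(T_i,T_i')<L/2$. They contribute at most $2M\sqrt N$ to $|S(p)-S(p')|$, which is $o(S_{N,\max})$ by lemma 4.

For the other indices, the larger of $T_i,T_i'$ is at most $1+4\delta$ times the smaller. Given $\varepsilon$, conditions (6) and (II) provide $\delta_0$ and $N_0$ such that

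$$|k(T_i)-k(T_i')|\le\varepsilon\,k(L/2)\le C\varepsilon\,k(L)\qquad(\delta\le\delta_0,\ N\ge N_0),$$

with $C$ independent of $\varepsilon$. Summing over $i$ settles all large $N$. For the finitely many remaining $N$, decrease $\delta$ and use the uniform continuity of $k$.

b) Assume energy stability, and let $\delta<1$ correspond to $\varepsilon$. Let $p^{(\lambda)}$ be the distribution given by $E_1=0$ and $E_2=\dots=E_N=\lambda L$. Thus $p^{(\lambda)}_i=1/(N^\lambda+N-1)$ for $i\ge2$.

For $\lambda=1-\delta/2$, these probabilities are at most $1/N$ and asymptotic to it. By concavity, $S(p^{(\lambda)})\ge(1-o(1))S_{N,\max}$.

For $\lambda=1+\delta/2$, they are at most $N^{-\lambda}$, and $p_1^{(\lambda)}\to1$. Hence $S(p^{(\lambda)})\le Nk(\lambda L)+o(1)$.

Comparing these two distributions gives

$$\liminf_N\frac{k((1+\delta/2)L)}{k(L)}\ge1-\varepsilon.$$

By (2), $\liminf_tk(\rho t)/k(t)\ge1-\varepsilon$ for $1<\rho<1+\delta/2$. This proves (6).

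c) Condition $(\mathrm{II}_\gamma)$ implies (6). Condition (6) implies (II), which excludes Lesche stability by lemma 4. ∎

**Corollary 10.** Let a system have a first-order transition at $\beta_c$. Then $S_N(\beta)/c_N$ converges, for some $c_N>0$, to a positive, continuous and nonconstant function on an open interval around $\beta_c$ if and only if $(\mathrm{II}_\gamma)$ holds with $\gamma>0$. Every such entropy is Lesche unstable.

*Proof*

Sufficiency follows from (3). Conversely, the regular points of the interval are dense in it. On them, by proposition 7, the limit is proportional to $s^\gamma$ or to $\varphi^{-\gamma}$. The limit is continuous and nonconstant, so $\gamma>0$. The first form is then impossible, because $s$ jumps at $\beta_c$. ∎

One may also rescale $S$ nonlinearly, as in passing from the Tsallis entropy to the Rényi entropy. For a regular state define

$$R_0=\frac1\varphi,\qquad R_1=s,\qquad R_\infty=\lim_N\frac{\min T}{L},\qquad R_\alpha=\frac{\psi(\alpha)}{1-\alpha}\ \text{ for the other }\alpha>0.$$

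The limit $R_\infty$ exists and is positive, since $\max_i p_i^\alpha\le\sum_ip_i^\alpha\le N\max_i p_i^\alpha$ for all $\alpha>0$ and $\psi(2)<0$. For $\alpha>0$, $R_\alpha$ is the Rényi entropy density. At $\alpha=0$ the Rényi density equals 1 for all states, and the inverse pressure takes its place.

**Proposition 11.** Let $q$ be the index of $g$.

i) If two regular states satisfy $S(p)<S(\tilde p)$ for all large admissible $N$, then $R_q\le\tilde R_q$.

ii) Let $\Phi_N$ be any nondecreasing functions, and suppose that $\sigma=\lim_N\Phi_N(S(p))$ exists on a family of regular states. Then, outside at most countably many level sets of $R_q$, $\sigma$ is a nondecreasing function of $R_q$.

*Proof*

i) Suppose on the contrary that $R_q>\tilde R_q$.

a) If $0<q<1$, then $S=\mathbb E_1f(T)$, and lemma 3 gives $\psi(q)\le\tilde\psi(q)$. If $1<q<\infty$, then $S=\ell(\infty)-\mathbb E_1f(T)$, and lemma 3 gives $\psi(q)\ge\tilde\psi(q)$. Both conclusions contradict $R_q>\tilde R_q$.

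b) If $q=1$, choose $\tilde s<a<a'<s$. Lemma 2 gives $\ell(a'L)-\ell(aL)\le2N^{-\eta}$. By (2), $\ell(\rho t)-\ell(t)\le e^{-\eta t}$ for some $\rho>1$ and all large $t$. Summing over $t,\rho t,\rho^2t,\dots$ shows that $\ell$ is bounded and that $f(t)=O(e^{-\eta t})$. Then $q>1$, a contradiction.

c) If $q=0$, choose $\varphi<a<a'<\tilde\varphi$. In the same way, $k(t)-k(\rho t)\le e^{-\eta t}$ for large $t$. Since $k$ tends to 0, summation gives $k(t)=O(e^{-\eta t})$. This contradicts (1).

d) If $q=\infty$, choose $\tilde R_\infty<a<a'<R_\infty$. The function $f$ is nonincreasing and $\max_i\tilde p_i\ge1/N$. So, for large $N$,

$$f(a'L)\ge\mathbb E_1f(T)>\tilde{\mathbb E}_1f(\tilde T)\ge f(aL)/N.$$

Hence $f$ never vanishes, and (2) gives $f(\rho t)\ge e^{-t/a}f(t)$ for large $t$. Iterating from a large $t_1$,

$$f(\rho^jt_1)\ge f(t_1)\exp\Big(-\frac{\rho^jt_1}{a(\rho-1)}\Big).$$

Then $q<\infty$, a contradiction.

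ii) If $\sigma<\tilde\sigma$, then $S(p)<S(\tilde p)$ for large $N$, so $R_q\le\tilde R_q$. Equivalently, $R_q>\tilde R_q$ implies $\sigma\ge\tilde\sigma$. The open intervals between the infimum and the supremum of $\sigma$ on the different level sets of $R_q$ are therefore disjoint. At most countably many of them are nonempty. ∎

Proposition 11 identifies the possible limits. It does not assert that a nonconstant one exists for each $g$. Every $R_q$ is attained, however. For $0<q<\infty$, use the Tsallis or Shannon entropy. For $q=\infty$, use $g(x)=e^{-2}x-e^{-2/x}$ with $\Phi_N(S)=L^{-1}\ln\big(L-\ln(e^{-2}-S)\big)$. For $q=0$, use $h$. By lemma 4, the index 0 is available to Lesche unstable entropies only.

In summary, for the systems of definition 5, a concave entropy $\sum_ig(p_i)$ has two possible families of finite positive limits under linear normalization: the powers $s^\gamma$ of the entropy density and the powers $\varphi^{-\gamma}$ of the inverse pressure. Lesche's criterion separates the two families exactly, and the counterexample of [3] is the prototype of the second. Only the second family contains nonconstant limits which pass continuously through a first-order transition.

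Let us add that the conflict between the two kinds of stability does not depend on the trace form. As $N\to\infty$, the distribution $p^{(\lambda)}$ in the proof of proposition 9 approaches the uniform distribution in $\ell^1$ if $\lambda<1$, and a pure state if $\lambda>1$. Hence no functional which vanishes on pure states and has a positive maximum at the uniform distribution can be both Lesche stable and energy stable. Which entropies count as robust thus depends on whether an experiment controls the probabilities or the energies.
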